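# The number of actions needed for conditional strategic reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ju proved the completeness of two fragments of the Logic for Conditional Strategic Reasoning (CSR). Their proofs refute an invalid disjunction of $m$ modal formulas by a game in which each agent has $m$ actions. We determine how far this bound extends.

Consider satisfiable CSR formulas over $n$ agents with $m$ modal subformulas, $b$ of which have the reactive operator $\mathsf O_\beta$ as their main connective, and put $k=\min(n,b)$. In the worst case they need
$$\Theta\big(m(k+1)\big)+b\cdot 2^{2^{\Theta(k)}}$$
actions per agent. With the number of agents unrestricted, the worst case is linear in $m$ without $\mathsf O_\beta$, quadratic if reactions are to single agents, and doubly exponential if reactions to pairs are allowed.

We also show that it is hard to save actions inside Li and Ju's ability fragment, already at modal depth one, when the agents are part of the input. Deciding whether two actions suffice for a countermodel is NEXPTIME-complete. Distinguishing two from more than $m^{1/2-\varepsilon}$ is EXPTIME-hard.

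## 1 Introduction

### 1.1 The logic CSR and its game forms

The logic CSR of Goranko and Ju [4] describes what a coalition $B$ can achieve while a coalition $A$ pursues a goal of its own. It has three operators.

- $\mathsf O_c(A,\varphi;B,\psi)$: some way for $A$ to secure $\varphi$ lets $B$ secure $\psi$.
- $\mathsf O_\beta(A,\varphi;B,\psi)$: to each way for $A$ to secure $\varphi$, $B$ has a reply securing $\psi$.
- $\mathsf O_\alpha(A,\varphi;B,\psi)$: one action of $B$ secures $\psi$ against all ways for $A$ to secure $\varphi$.

Li and Ju [8] axiomatized the *ability fragment*, generated positively by $\mathsf O_c$, and the *liability fragment*, generated positively by its dual. They suggested that their method might extend to all of CSR. Its central step builds a countermodel from an abstract game form, and these game forms are very small: the actions are just the indices of the modal disjuncts to be refuted.

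We ask which part of CSR admits game forms of this size, and whether one can recognize when smaller ones suffice.

**Example 1.** Several teams of one or two players sit around a table. All players simultaneously name a natural number. A player wins if her number exceeds every number named by the preceding team. The following holds:

**Every player has a winning reply to each choice of the preceding team, and in every outcome some team has no winner.**

CSR expresses this by a formula of linear length. It also holds in games with finitely many actions. For suitable tables, however, every such game has doubly exponentially many actions.

**Some related work.** Mogavero, Murano, Perelli and Vardi [11] proved that satisfiable formulas of One-Goal Strategy Logic have models with finitely many actions. The idea of giving an action one parity bit for each possible cycle of dependences is theirs. Their theorem does not apply directly here, since the conditional operators involve two goals.

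Our doubly exponential bound concerns digraphs without short cycles in which small sets have common neighbours. Anbalagan et al. [2] showed that such digraphs exist, and used walks to enlarge the sets in question. The final counting step is a bipartite relative of Erdős's bound for tournaments [3], proved by minimax and sampling as in [1, 9].

Laroussinie and Markey [7] studied satisfiability with a bounded number of actions for ATL with strategy contexts. There the restriction makes the problem easier. For the ability fragment at modal depth one, it takes the problem from within PSPACE to NEXPTIME-completeness.

### 1.2 Our work

Let $n,m,b,k$ be as in the abstract. We prove three results.

1. Every satisfiable formula has a model with at most $5m(k+1)+b\,2^{2^k}$ actions per agent. The second term can be dropped if $|A|\le1$ in every $\mathsf O_\beta$-subformula. In particular, $5m$ actions suffice for the full Boolean language of $\mathsf O_c$ and $\mathsf O_\alpha$ (Theorem 1).
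2. Some formulas need $m(k+1)/4$ actions and, for $k\ge15$, some need $b\,2^{2^{k/4-3}}$ (Theorem 2).
3. For disjunctions of the ability fragment of modal depth one, with the agents part of the input, minimizing the number of actions in a countermodel is NEXPTIME-hard. Approximating the minimum within a factor $m^{1/2-\varepsilon}$ is EXPTIME-hard (Theorem 3).

Section 2 gives the definitions, and Section 3 outlines the proofs. Section 4 provides two combinatorial tools. Sections 5, 6 and 7 prove the three theorems, and Section 8 states what remains open.

## 2 Preliminaries

### 2.1 Concurrent game models

Let $\mathrm{AG}$ be a set of $n\ge1$ agents. Its subsets are *coalitions*.

**Definition 1 (Games and models).** A *game* over a set $S$ consists of a nonempty set $X_a$ of actions for each agent $a$ and an outcome function $g:X_{\mathrm{AG}}\to S$. Here $X_C=\prod_{a\in C}X_a$ is the set of *joint actions* of $C$, and joint actions of $\mathrm{AG}$ are *profiles*. A joint action $x$ *forces* $R\subseteq S$ if $g(x')\in R$ for every profile $x'\supseteq x$.

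A *model* consists of a nonempty set $S$ of states and, for each state, a valuation of the atoms and a game over $S$.

These are the models of [8] in different notation. Action sets may be infinite. We write $x|_C$ for the restriction of $x$ to $C$.

### 2.2 The logic CSR and its fragments

Formulas are built from atoms by the Boolean connectives and the three operators. In the semantics of [4, 8], an agent in $A\cap B$ follows the action of $A$. So we may replace $B$ by $B\setminus A$, and we always assume $A\cap B=\emptyset$.

**Definition 2 (Semantics).** Let $P,Q\subseteq S$. In a game over $S$, the following *statements* have the indicated meanings, where $x$ ranges over $X_A$ and $x'$ over $X_B$.

- $\mathsf O_c(A,P;B,Q)$: $\exists x\,\exists x'$ ($x$ forces $P$ and $x\cup x'$ forces $Q$).
- $\mathsf O_\beta(A,P;B,Q)$: $\forall x\,\exists x'$ (if $x$ forces $P$, then $x\cup x'$ forces $Q$).
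- $\mathsf O_\alpha(A,P;B,Q)$: $\exists x'\,\forall x$ (if $x$ forces $P$, then $x\cup x'$ forces $Q$).

A modal formula holds at a state if the corresponding statement about the truth sets of its arguments holds in the game at that state.

We write $\Box\varphi$ for "every outcome satisfies $\varphi$". It is expressed both by $\mathsf O_\beta(\emptyset,\top;\emptyset,\varphi)$ and by $\neg\mathsf O_c(\mathrm{AG},\neg\varphi;\emptyset,\top)$.

A *flat ability disjunction* is a formula
$$\gamma\vee\bigvee_{j=1}^m\mathsf O_c(A_j,\varphi_j;B_j,\psi_j),$$
where $\gamma$ is a disjunction of literals and all $\varphi_j,\psi_j$ are propositional formulas in negation normal form. These are the standard disjunctions of modal depth one in the ability fragment of [8].

To give a model of a formula of modal depth one, we only describe the game at the initial state, with valuations as outcomes. The other states get games with one action per agent.

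### 2.3 The number of actions

**Definition 3.** For satisfiable $\varphi$, let $\operatorname{act}(\varphi)$ be the least cardinal $d$ such that $\varphi$ is satisfied in a model in which every agent has at most $d$ actions at every state.

For $n,m\ge1$ and $0\le b\le m$, let $K(n,m,b)$ be the supremum of $\operatorname{act}(\varphi)$ over satisfiable formulas for $n$ agents with at most $m$ modal subformulas, at most $b$ of which are $\mathsf O_\beta$-formulas.

Throughout, $k=\min(n,b)$. By *colours* $\chi_1,\dots,\chi_r$ we mean distinct complete conjunctions of literals over a set of fresh atoms. Each colour is satisfiable, and no two hold together.

## 3 Our proof strategy

For the upper bound, we replace each game by a small one whose actions are instructions such as "play this witness" or "reply to that coalition". Replies must not depend on one another in a cycle, and *stamps* prevent this. Failures of forcing must also survive the replacement. A *referee* ensures this by letting the agents outside a coalition demand a counterexample.

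For the doubly exponential lower bound, we cut the table of Example 1 into two halves. Along either half, the number of actions to which one action is an indirect reply doubles at each team. The two halves cannot close a cycle, and a minimax argument turns this into a second exponential.

For the hardness results, we use $\neg\mathsf O_c$ to say that certain outcomes come with partners that have the same hash value. With few actions, some hash function has no collision at a given outcome. Polynomially many such conditions then suffice to navigate an exponentially large computation table.

## 4 Stamps and referees

### 4.1 Stamps

Let $J$ be a set of at most $b$ indices. For $j\in J$, let $A_j,B_j$ be disjoint coalitions with $B_j\ne\emptyset$. Write $i\to j$ if $B_i\cap A_j\ne\emptyset$.

Given a set $T$ of *stamps* and maps $\tau_j:T^{A_j}\to T^{B_j}$, say that $\kappa\in T^C$ *matches* $j$ if $A_j\cup B_j\subseteq C$ and $\kappa|_{B_j}=\tau_j(\kappa|_{A_j})$.

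**Lemma 1 (Stamps).** *There are sets $T_0\subseteq T$, with $|T_0|=k+1$ and $|T|\le2^{2^k}$, and maps $\tau_j$ such that the following hold for every coalition $C$ and every $\kappa\in T^C$.*

*(a) The relation $\to$ has no cycle among the indices matched by $\kappa$.*

*(b) Let $I\subseteq J$ be such that the sets $B_j$, $j\in I$, are pairwise disjoint subsets of $C$. Then $\kappa$ has an extension to $\mathrm{AG}$, with all new values in $T_0$, that matches no $j\in I$ with $A_j\not\subseteq C$.*

*If $|A_j|\le1$ for all $j$, one can take $T=T_0$.*

*Proof.* Order $\mathrm{AG}$ and $J$ linearly. Let $E$ be one of these two sets of least cardinality, so $|E|\le k$. Let $\mathcal D$ be the family of subsets of $E$ with at least two elements, and put
$$T=\mathbb Z_{k+1}\times\mathbb Z_2^{\mathcal D},\qquad T_0=\mathbb Z_{k+1}\times\{0\}.$$
Then $|T|\le(k+1)2^{2^k-k-1}\le2^{2^k}$. The stamp of agent $u$ consists of a digit $\kappa_u[*]$ and bits $\kappa_u[D]$.

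For $i\to j$, let $u(i,j)=\min(B_i\cap A_j)$. The stamp that $\tau_j(\kappa)$ gives to $v\in B_j$ has digit $1+\sum_{u\in A_j}\kappa_u[*]$. Its bit at $D$ is
$$\mathbf 1_{v=\min D}+\sum_{u\in A_j\cap D}\kappa_u[D]\quad\text{if }E=\mathrm{AG},$$
$$\mathbf 1_{j=\min D}+\sum_{i\in D,\ i\to j}\kappa_{u(i,j)}[D]\quad\text{if }E=J.$$

(a) Suppose $j_1\to\dots\to j_\ell\to j_1$ is a shortest cycle of matched indices, with subscripts modulo $\ell$. Since $A_j\cap B_j=\emptyset$, we have $\ell\ge2$. By minimality, the $j_i$ are distinct, and $j_h\to j_i$ only when $h=i-1$.

Put $u_i=u(j_i,j_{i+1})$. Then $u_h\in A_{j_i}$ exactly when $h=i-1$. Hence the $u_i$ are also distinct, and $\ell\le k$.

Take $D=\{u_1,\dots,u_\ell\}$ or $D=\{j_1,\dots,j_\ell\}$, according to the choice of $E$. As $\kappa$ matches $j_i$,
$$\kappa_{u_i}[D]=\kappa_{u_{i-1}}[D]+\epsilon_i,$$
where $\epsilon_i=1$ for exactly one $i$. Summing over $i$ gives $0=1$ in $\mathbb Z_2$, a contradiction.

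If all $|A_j|\le1$, the bits can be omitted. Indeed, $\kappa_{u_i}[*]=\kappa_{u_{i-1}}[*]+1$ then gives $\ell\equiv0\pmod{k+1}$, which contradicts $2\le\ell\le k$.

(b) We have $|I|\le k$. Choose the new digits independently and uniformly. If $j\in I$ and $A_j\not\subseteq C$, the digits on $B_j$ are fixed while the digit prescribed by $\tau_j$ is uniform. So $j$ is matched with probability at most $1/(k+1)$. With positive probability, no such $j$ is matched. ∎

**Example 2.** If two agents reply to each other, then $k=2$ and the reply to the digit $i$ is $i+1$ modulo 3. These stamps form the game rock–paper–scissors.

### 4.2 Referees

Li and Ju select a counterexample by adding all actions modulo $m$. We need a weighted version, which is essentially the hat-guessing strategy for cliques in [6].

**Lemma 2 (Referee).** *Let $M_a\ge0$, for $a\in\mathrm{AG}$, be integers with sum $M\ge1$. There is a map $\operatorname{win}:\mathbb N^{\mathrm{AG}}\to\mathrm{AG}$ with the following property. If $M_a>0$, then whatever numbers the other agents choose, $a$ can become the winner by choosing a number below $\lceil M/M_a\rceil$.*

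*Proof.* Partition $\mathbb Z_M$ into intervals $I_a$ of length $M_a$. Let $\operatorname{win}(c)$ be the agent whose interval contains $\sum_aM_ac_a$. The translates $I_a-iM_a$, for $0\le i<\lceil M/M_a\rceil$, are consecutive intervals of total length at least $M$. So they cover $\mathbb Z_M$, and one of them contains the sum contributed by the other agents. ∎

## 5 An upper bound for CSR

Fix a game $G=((X_a),g)$ over $S$ and $m$ statements, at most $b$ of which are $\mathsf O_\beta$-statements. Let the $j$-th statement have arguments $(A_j,P_j;B_j,Q_j)$. We construct a small game $G'$ in which exactly the same of these statements are true.

### 5.1 The small game

We distinguish three kinds of indices. An index may be of none of these kinds.

- A *witness index* belongs to a true $\mathsf O_c$-statement, a false $\mathsf O_\beta$-statement or a true $\mathsf O_\alpha$-statement. Fix a joint action $w_j$ witnessing this truth value. Its domain is $A_j\cup B_j$, $A_j$ or $B_j$, respectively.
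- A *promise index* belongs to a false $\mathsf O_\alpha$-statement with $A_j\ne\emptyset$. Note that some joint action of $A_j$ then forces $P_j$.
- A *reply index* belongs to a true $\mathsf O_\beta$-statement with $B_j\ne\emptyset$. Fix $f_j:X_{A_j}\to X_{B_j}$ such that $x\cup f_j(x)$ forces $Q_j$ whenever $x$ forces $P_j$.

Apply Lemma 1 to the reply indices.

**Definition 4 (Tests and requests).** The *tests* are the pairs $(A_j,P_j)$ and $(A_j\cup B_j,Q_j)$, for all $j$ other than promise indices.

A *request* has a leader, a label and a target. We create the following requests.

- For each test $(C,R)$ with $C\ne\mathrm{AG}$: one with a leader outside $C$, label $0$ and target $R$.
- For each promise index $j$: one with a leader in $A_j$, label $j$ and target $Q_j$.

Let agent $a$ lead $M_a$ requests. Their total number $M$ is at most $2m$. If $M\ge1$, fix a referee by Lemma 2.

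**Definition 5 (New actions).** Every new action has a *label*, a *number* and a *stamp*. The set $Y_a$ consists of the following actions.

- *Plain actions* $(j,\iota)$, with label $j\in\{0,\dots,m\}$, number $0$ and stamp $\iota$. Here $\iota\in T$ if $j$ is a reply index, and $\iota\in T_0$ otherwise.
- *Bids* $(\rho,c,\iota)$ for the requests $\rho$ led by $a$, with the label of $\rho$, number $0\le c<\lceil M/M_a\rceil$ and stamp $\iota\in T_0$.

For $M_a>0$ we have $M_a\lceil M/M_a\rceil\le2M-1\le4m-1$. Therefore
$$|Y_a|\le5m(k+1)+b\,2^{2^k},\tag{1}$$
and the second term can be omitted if $T=T_0$.

**Definition 6 (Constraints).** A joint action $y\in Y_C$ imposes the following constraints on a profile $x$ of $G$.

- **(C1)** If $a\in C$ is labelled by a witness index $j$ and lies in the domain of $w_j$, then $x(a)=w_j(a)$.
- **(C2)** If $j$ is a promise index, $A_j\subseteq C$, and all members of $A_j$ have label $j$, then $x|_{A_j}$ forces $P_j$.
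- **(C3)** If $j$ is a reply index, the stamps of $y$ match $j$, and all members of $B_j$ have label $j$, then $x|_{B_j}=f_j(x|_{A_j})$.

Let $\Pi(y)$ be the set of profiles satisfying these constraints.

**Lemma 3 (Consistency).** *Each $\Pi(y)$ is nonempty. For $y\in Y_C$, membership of $x$ in $\Pi(y)$ depends only on $x|_C$. If $y\subseteq y'$, then $\Pi(y')\subseteq\Pi(y)$.*

*Proof.* The last two claims follow directly from the definition. For the first, call $\{a\}$, $A_j$ and $B_j$ the *heads* of the three kinds of constraints. Distinct constraints have disjoint heads, because each agent has one label.

First choose actions satisfying the constraints (C1) and (C2), and arbitrary actions for the agents in no head. By Lemma 1(a), the constraints (C3) can be ordered so that $i$ precedes $j$ whenever $i\to j$. When we reach $j$ in this order, $x|_{A_j}$ has been chosen, and we set $x|_{B_j}=f_j(x|_{A_j})$. ∎

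A profile $y\in Y_{\mathrm{AG}}$ *serves* a request $\rho$ if the winner determined by its numbers plays a bid for $\rho$. It serves at most one request.

For every profile $y$, choose $\pi(y)\in\Pi(y)$. If $y$ serves a request with target $R$, choose it with $g(\pi(y))\notin R$ whenever this is possible. The game $G'$ has action sets $Y_a$ and outcome function $g'=g\circ\pi$.

### 5.2 A transfer lemma

**Lemma 4 (Extension).** *Let $y\in Y_C$ and let $\rho$ be a request.*

*(a) If $\rho$ has label $0$ and its leader is outside $C$, then some profile $y'\supseteq y$ serves $\rho$ and has $\Pi(y')=\Pi(y)$.*

*(b) If $\rho$ has label $j\ne0$ and $A_j\cap C=\emptyset$, then some profile $y'\supseteq y$ serves $\rho$, gives label $j$ to all of $A_j$, and has*
$$\Pi(y')=\{x\in\Pi(y): x|_{A_j}\text{ forces }P_j\}.$$

*Proof.* Let $I$ be the set of reply indices $i$ such that $B_i\subseteq C$ and all members of $B_i$ have label $i$. Choose the stamps outside $C$ by Lemma 1(b).

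Outside $C$, every agent except the leader plays a plain action. Its label is $j$ for the members of $A_j$ in case (b), and $0$ otherwise. The leader plays a bid for $\rho$ whose number makes her the winner.

No agent outside $C$ is labelled by a witness index or a reply index. So there is no new constraint (C1). A new constraint (C3) would have an index $i\in I$ with $A_i\not\subseteq C$, which the choice of stamps excludes. The only new constraint (C2) is the one for $j$ in case (b). ∎

Put $\Pi^*(y)=\{\pi(y)\}$ if $y$ is a profile, and $\Pi^*(y)=\Pi(y)$ otherwise. These sets are nonempty and decrease as $y$ is extended.

**Lemma 5 (Forcing).** *Let $y\in Y_C$ and $R\subseteq S$.*

*(a) If $x|_C$ forces $R$ in $G$ for every $x\in\Pi^*(y)$, then $y$ forces $R$ in $G'$.*

*(b) If $(C,R)$ is a test, the converse holds.*

*Proof.* Part (a) holds because $\pi(y')\in\Pi^*(y)$ for every profile $y'\supseteq y$.

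Part (b) is immediate if $C=\mathrm{AG}$. Otherwise, apply Lemma 4(a) to the request for $(C,R)$, obtaining $y'$. If $y$ forces $R$, then $g(\pi(y'))\in R$. By the choice of $\pi(y')$, every $x\in\Pi(y')=\Pi(y)$ has $g(x)\in R$. As membership in $\Pi(y)$ depends only on $x|_C$, each such $x|_C$ forces $R$. ∎

**Lemma 6 (Transfer).** *Each of the $m$ statements has the same truth value in $G$ and in $G'$.*

*Proof.* Fix $j$ and write $A,P,B,Q$ for its arguments. Below, $y\in Y_A$ and $z\in Y_B$. We distinguish cases by the operator and the truth value in $G$.

**Case 1: $\mathsf O_c$, true.** Let $y$ and $z$ consist of plain actions labelled $j$. By (C1) and Lemma 5(a), $y$ forces $P$ and $y\cup z$ forces $Q$.

**Case 2: $\mathsf O_c$, false.** Suppose $y$ forces $P$ and $y\cup z$ forces $Q$. Take $x\in\Pi^*(y\cup z)\subseteq\Pi^*(y)$. By Lemma 5(b), $x|_A$ forces $P$ and $x|_{A\cup B}$ forces $Q$, a contradiction.

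**Case 3: $\mathsf O_\beta$, true.** Suppose $y$ forces $P$. If $B\neq\emptyset$, let $z$ consist of plain actions labelled $j$, stamped by applying $\tau_j$ to the stamps of $y$. Otherwise let $z$ be empty. For $x\in\Pi^*(y\cup z)$, Lemma 5(b) shows that $x|_A$ forces $P$. Then $x|_{A\cup B}$ forces $Q$, by (C3) if $B\ne\emptyset$ and by the statement itself if $B=\emptyset$. By Lemma 5(a), $y\cup z$ forces $Q$.

**Case 4: $\mathsf O_\beta$, false.** Let $y$ consist of plain actions labelled $j$. It forces $P$, as in Case 1. If some $y\cup z$ forced $Q$, then any $x\in\Pi^*(y\cup z)$ would have $x|_A=w_j$, and $x|_{A\cup B}$ would force $Q$ by Lemma 5(b). This contradicts the choice of $w_j$.

**Case 5: $\mathsf O_\alpha$, true.** Let $z$ consist of plain actions labelled $j$, and suppose $y$ forces $P$. For $x\in\Pi^*(y\cup z)$, we have $x|_B=w_j$, and $x|_A$ forces $P$ by Lemma 5(b). So $x|_{A\cup B}$ forces $Q$. By Lemma 5(a), $y\cup z$ forces $Q$.

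**Case 6: $\mathsf O_\alpha$, false.** If $A=\emptyset$, falsity means that the empty joint action forces $P$ and no joint action of $B$ forces $Q$. Both facts transfer by Lemma 5.

Let $A\ne\emptyset$, and let $z$ be given. Extend $z$ to $y'$ by Lemma 4(b), and put $y=y'|_A$. By (C2) and Lemma 5(a), $y$ forces $P$.

Take $x\in\Pi(z)$. As the statement is false in $G$, there is a profile $x'$ such that $x'|_B=x|_B$, $x'|_A$ forces $P$, and $g(x')\notin Q$. By Lemmas 3 and 4(b), $x'\in\Pi(y')$. Since $y'$ serves a request with target $Q$, we get $g'(y')\notin Q$. So $y\cup z$ does not force $Q$. ∎

### 5.3 The upper bound by induction

**Theorem 1 (Upper bound).** *For all $n,m\ge1$ and $0\le b\le m$,*
$$K(n,m,b)\le5m(k+1)+b\,2^{2^k}.$$
*For formulas in which every subformula $\mathsf O_\beta(A,\varphi;B,\psi)$ has $|A|\le1$, the bound $5m(k+1)$ holds.*

*Proof.* Take a model of the formula. Its modal subformulas, with their arguments replaced by their truth sets in this model, give at most $m$ statements. At every state, replace the game by the corresponding small game, keeping the states and valuations.

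By induction on subformulas, each subformula keeps its truth set. The modal step is Lemma 6. The bounds follow from (1) and the last sentence of Lemma 1. ∎

## 6 Lower bounds for CSR

The formulas below may be read over any set of agents containing those they mention.

### 6.1 Replies to one agent

Let $q\ge0$ and $r\ge1$. Take an agent $a$, a set $V=\{v_1,\dots,v_q\}$ of other agents, an atom $p$ and colours $\chi_1,\dots,\chi_r$. Put
$$\Lambda_{q,r}=\bigwedge_{i=1}^q\mathsf O_\beta(\{a\},\top;\{v_i\},p)\ \wedge\ \bigwedge_{h=1}^r\neg\mathsf O_\alpha(\{a\},\chi_h;V,p).$$

**Lemma 7.** *$\Lambda_{q,r}$ is satisfiable, and $\operatorname{act}(\Lambda_{q,r})=r(q+1)$.*

*Proof.* Let $a$ choose the colour of the outcome and a number in $\{0,\dots,q\}$. Let each $v_i$ guess that number, and let $p$ hold if some guess is right. This game satisfies the formula.

Conversely, in any model let $Z_h$ be the set of actions of $a$ that force $\chi_h$. These sets are pairwise disjoint. If $|Z_h|\le q$, let $v_i$ play a reply securing $p$ to the $i$-th element of $Z_h$, and let the remaining members of $V$ act arbitrarily. This joint action witnesses $\mathsf O_\alpha(\{a\},\chi_h;V,p)$, a contradiction. So $|Z_h|\ge q+1$ for every $h$. ∎

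### 6.2 Replies to pairs of agents

**Definition 7 (Ring formulas).** Let $t\ge0$ and $r\ge1$. Take disjoint teams $L_0,\dots,L_{2t+1}$, with subscripts modulo $2t+2$. Let $L_0=\{a\}$ and $L_{t+1}=\{a'\}$, and let all other teams have two members.

Each team member $v$ has an atom $p_v$. For $v\in\{a,a'\}$, put $r_v=r$ and take colours $\chi_{v,1},\dots,\chi_{v,r}$ over atoms private to $v$. For the other members, put $r_v=1$ and $\chi_{v,1}=\top$. Define
$$\Gamma_{t,r}=\bigwedge_i\bigwedge_{v\in L_i}\bigwedge_{h=1}^{r_v}\mathsf O_\beta(L_{i-1},\top;\{v\},p_v\wedge\chi_{v,h})\ \wedge\ \Box\bigvee_i\bigwedge_{v\in L_i}\neg p_v .$$

With $\Box$ written using $\mathsf O_\beta$, this formula mentions $4t+2$ agents and has $4t+2r+1$ modal subformulas, all of them $\mathsf O_\beta$-formulas.

It is satisfied by the game of Example 1, where $p_v$ means that $v$ wins, and $a,a'$ also choose their colours. Indeed, if every team had a winner, the largest number named by a team would increase strictly all the way around the table.

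Now fix any game satisfying $\Gamma_{t,r}$, and regard the action sets of different agents as disjoint. For $u\in L_{i-1}$ and $v\in L_i$, draw an *arc* from $x\in X_u$ to $y\in X_v$ if there is $\sigma\in X_{L_{i-1}}$ such that $\sigma(u)=x$ and $\sigma$ together with $y$ forces $p_v$.

**Lemma 8 (No round trip).** *There is no closed walk of length $2t+2$.*

*Proof.* Such a walk visits one action $x_i$ of one agent $v_i$ in each team $L_i$. Let $\sigma_i\in X_{L_i}$ witness the arc leaving $x_i$. The teams are disjoint, so some profile extends all the $\sigma_i$. For every $i$, this profile contains $\sigma_{i-1}$ and $x_i$, so its outcome satisfies $p_{v_i}$. This contradicts the last conjunct of $\Gamma_{t,r}$. ∎

**Lemma 9 (Doubling).** *Let $1\le i\le t+1$ and $v\in L_i$. For every list of $2^{i-1}$ actions of $a$, repetitions allowed, there are $r_v$ distinct actions of $v$ that are each reached from all entries of the list by walks of length $i$.*

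*Proof.* Given $\sigma\in X_{L_{i-1}}$, agent $v$ has replies $y_1,\dots,y_{r_v}$ such that $\sigma$ together with $y_h$ forces $p_v\wedge\chi_{v,h}$. They are distinct because the colours are incompatible. Each receives an arc from every component of $\sigma$.

For $i=1$, take the given action as $\sigma$. For $i>1$, the team $L_{i-1}$ has two members. Split the list into halves and assign one to each member. By induction, each member has an action reached from all entries of her half by walks of length $i-1$. Take these two actions as $\sigma$. ∎

**Lemma 10 (Size of ring models).** $\operatorname{act}(\Gamma_{t,r})\ge r\,2^{2^t}$.

*Proof.* Put $X=X_a$, $X'=X_{a'}$ and $N=2^t$. We may assume that $X$ and $X'$ are finite. For $x\in X$ and $y\in X'$, write $xRy$ if there is a walk of length $t+1$ from $x$ to $y$. Two facts hold.

1. For all $x_1,\dots,x_N\in X$, at least $r$ elements $y\in X'$ satisfy $x_iRy$ for every $i$.
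2. For all $y_1,\dots,y_N\in X'$, at least $r$ elements $x\in X$ satisfy $xRy_i$ for no $i$.

The first is Lemma 9. For the second, the same lemma applied to the other half of the ring gives $r$ actions $x$ reached from every $y_i$ by walks of length $t+1$. Lemma 8 then excludes $xRy_i$.

Apply von Neumann's minimax theorem to the 0–1 matrix of $R$. It gives $\omega\in[0,1]$ and probability distributions $\mu$ on $X$ and $\nu$ on $X'$ such that
$$\mu\{x:xRy\}\le\omega\ \text{ for all }y,\qquad \nu\{y:xRy\}\ge\omega\ \text{ for all }x.$$
Sample the $x_i$ independently from $\mu$ in fact 1, and the $y_i$ independently from $\nu$ in fact 2. Taking expectations,
$$r\le|X'|\,\omega^N,\qquad r\le|X|\,(1-\omega)^N.$$
One of $\omega$ and $1-\omega$ is at most $1/2$. Hence $\max(|X|,|X'|)\ge r2^N$. ∎

### 6.3 The lower bounds

**Theorem 2 (Lower bounds).** *Let $n,m\ge1$ and $0\le b\le m$.*

*(a) $K(n,m,b)\ge m(k+1)/4$. This is witnessed by a formula of modal depth one whose $\mathsf O_\beta$-subformulas have $|A|=1$.*

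*(b) If $k\ge15$, then $K(n,m,b)\ge b\,2^{2^{k/4-3}}$. This is witnessed by a conjunction of formulas $\mathsf O_\beta(A,\top;B,\psi)$ with $|A|\le2$, $|B|\le1$ and $\psi$ propositional.*

*Proof.* (a) Put $q=\lfloor k/2\rfloor$ and $r=m-q$. Then $q+1\le n$, $q\le b$, $r\ge m/2$ and $q+1\ge(k+1)/2$. Apply Lemma 7.

(b) Put $t=\lfloor(k-3)/4\rfloor\ge3$ and $r=\lfloor(b-4t-1)/2\rfloor\ge1$. Then $\Gamma_{t,r}$ mentions at most $n$ agents and has at most $b$ modal subformulas. Moreover,
$$b\le4t+2r+2\le r(4t+4)\le r\,2^{2^{t-1}}.$$
By Lemma 10, $\operatorname{act}(\Gamma_{t,r})\ge b\,2^{2^{t-1}}$. Finally, $t-1\ge k/4-3$. ∎

**Remarks.** The negation of $\Gamma_{t,1}$ is a disjunction of $4t+3$ duals of $\mathsf O_\beta$-formulas, with $O(t)$ symbols in all. It is the direct $\mathsf O_\beta$-analogue of a standard disjunction of the liability fragment. Li and Ju refute an invalid disjunction of $4t+3$ duals of $\mathsf O_c$-formulas with $4t+3$ actions. Refuting this one takes at least $2^{2^t}$.

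## 7 Hardness of saving actions in the ability fragment

By the construction in [8], an invalid flat ability disjunction $\delta$ with $m\ge1$ modal disjuncts has $\operatorname{act}(\neg\delta)\le m$. We show that it is hard to recognize when far fewer actions suffice. In this section the set of agents is part of the input.

Letting separate groups of players query one table goes back to Peterson and Reif [12]. Marx [10] used hashing to create gaps in monotone problems. Our hash functions are the polynomial codes of Kautz and Singleton [5].

### 7.1 Computation tables

Fix a language $\mathcal L\in\mathrm{NEXPTIME}$ and a one-tape machine for it that halts on every branch within exponential time. A run on input $w$ is recorded in the usual Cook–Levin table. Its cells hold symbols from a fixed alphabet and have addresses in $\{0,1\}^t$, where $t$ is polynomial in $|w|$.

A table records an accepting run exactly when it meets the following *local conditions*:

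- each cell of the first row agrees with the initial configuration;
- each $2\times3$ window is legal;
- no cell contains the rejecting state.

For a deterministic machine, we replace the window conditions by the equations that give each cell of a later row as a function of at most three cells of the preceding row. In that case, $F_w$ denotes the table of the unique run.

A *register* is a group of atoms, $t$ of them for an address and a constant number for a symbol. Take six registers. Let $\theta$ be a propositional formula saying that:

- each register holds a symbol;
- registers with equal addresses hold equal symbols;
- every local condition whose cells are all addressed by registers is met by the symbols in those registers.

Equality and successor of binary numbers have formulas of polynomial size, so $\theta$ can be computed from $w$ in polynomial time.

### 7.2 The formulas

Take $6t$ agents, one for each address atom, and write $u_a$ for the atom of agent $a$. An *$a$-line* is the set of profiles extending a given joint action of $\mathrm{AG}\setminus\{a\}$. Define
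$$\operatorname{Imp}_a(\varphi,\psi)=\neg\mathsf O_c(\mathrm{AG}\setminus\{a\},\neg\psi;\{a\},\varphi).$$
This says that every $a$-line with an outcome satisfying $\varphi$ also has an outcome satisfying $\psi$.

Let $\lambda_a$ be the list of all address atoms except $u_a$, followed by the symbol atoms of the five registers not containing $u_a$. Its length $\ell$ is $O(t)$.

Let $d\ge2$, and let $q$ be the least power of two greater than $d\ell$. Read the truth values of $\lambda_a$ as the coefficients of a polynomial of degree below $\ell$ over $\mathbb F_q$. For $\xi,\eta\in\mathbb F_q$, let $H_{a,\xi,\eta}$ say that this polynomial takes the value $\eta$ at $\xi$. It is a conjunction of $\log_2q$ parity equations, and so has a formula of polynomial size.

**Definition 8.** Take a fresh atom $e$, colours $\chi_1,\dots,\chi_{d+1}$, and one of the agents, $a_0$. Let $\Xi_{w,d}$ be the conjunction of:

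1. $\Box(\theta\vee e)$;
2. $\operatorname{Imp}_a(\neg e\wedge H_{a,\xi,\eta}\wedge l,\ H_{a,\xi,\eta}\wedge\neg l)$, for all $a,\xi,\eta$ and $l\in\{u_a,\neg u_a\}$;
3. $\operatorname{Imp}_{a_0}(e,\chi_h)$, for $1\le h\le d+1$.

Write $\Box$ using $\mathsf O_c$. Then $\neg\Xi_{w,d}$ is equivalent to a flat ability disjunction with $m=12tq^2+d+2=O(t^3d^2)$ modal disjuncts. This disjunction is computable in time polynomial in $|w|$ and $d$.

The formula $\Xi_{w,d}$ is always satisfiable with $d+1$ actions: let $e$ hold in all outcomes, and let $a_0$ choose the colour.

**Lemma 11 (Partners).** *Suppose a game with at most $d$ actions per agent satisfies $\Xi_{w,d}$. Then every outcome satisfies $\theta$. Moreover, for every profile $x$ and agent $a$, the $a$-line of $x$ contains a profile whose outcome agrees with $g(x)$ on $\lambda_a$ and differs from it on $u_a$.*

*Proof.* A line has at most $d$ outcomes, so by item 3 no outcome satisfies $e$. The first claim follows from item 1.

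The outcomes on the $a$-line of $x$ determine at most $d$ polynomials. Two distinct ones agree at fewer than $\ell$ points. As $q>d\ell$, there is $\xi$ at which the polynomial of $g(x)$ takes a value $\eta$ taken by none of the polynomials different from it.

By item 2, the line has an outcome that satisfies $H_{a,\xi,\eta}$ and differs from $g(x)$ on $u_a$. By the choice of $\xi$, this outcome has the same polynomial as $g(x)$. ∎

**Lemma 12 (Correctness).**

*(a) If $w\in\mathcal L$, then $\operatorname{act}(\Xi_{w,d})\le2$.*

*(b) If $\operatorname{act}(\Xi_{w,d})\le2$, then $w\in\mathcal L$.*

*(c) If the machine is deterministic and $\operatorname{act}(\Xi_{w,d})\le d$, then $w\in\mathcal L$.*

*Proof.* (a) Fix an accepting table. Let each agent $a$ choose the truth value of $u_a$. Let each register hold the table entry at its address, and let $e$ be false. Then $\theta$ holds in all outcomes. The two outcomes on an $a$-line agree on $\lambda_a$ and differ on $u_a$, so item 2 holds. Item 3 holds vacuously.

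(b) By Lemma 11, each agent $a$ has exactly two actions, and switching between them always changes $u_a$ and preserves $\lambda_a$. So $u_a$ depends only on the action of $a$, and the profiles correspond bijectively to the 6-tuples of addresses.

The symbol in a register is unaffected by the agents of the other registers. It is therefore a function of that register's address. Since registers with equal addresses hold equal symbols, the six functions are one table. Every local condition involves at most six cells, so by $\theta$ this table meets them all.

(c) By repeated use of Lemma 11, we can pass from any outcome to one in which a chosen register has any prescribed address and the other five registers are unchanged.

We claim that in every outcome, a register with address $c$ holds $F_w(c)$. We use induction on the row of $c$. For the first row, the claim follows from $\theta$. For a later row, leave this register unchanged and move other registers to the at most three cells that determine $c$. By induction they hold the entries of $F_w$. Then $\theta$ implies that the unchanged register holds $F_w(c)$.

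Every address occurs in some outcome. By $\theta$, no cell of $F_w$ contains the rejecting state. ∎

### 7.3 The hardness theorem

**Theorem 3 (Hardness).** *Let the input be a set of agents and a flat ability disjunction $\delta$ with $m$ modal disjuncts.*

*(a) Deciding whether $\delta$ has a countermodel with at most two actions per agent is NEXPTIME-complete.*

*(b) For every fixed $0<\varepsilon<1/2$, it is EXPTIME-hard to distinguish $\operatorname{act}(\neg\delta)\le2$ from $\operatorname{act}(\neg\delta)>m^{1/2-\varepsilon}$.*

*Both hardness results hold under polynomial-time reductions that produce only invalid disjunctions.*

*Proof.* (a) Hardness follows from Lemma 12(a) and (b), with $d=2$. For membership, guess a valuation for the initial state and for each of the at most $2^n$ profiles, and evaluate $\delta$ in exponential time.

(b) Take a deterministic machine for an EXPTIME-complete language. Put $c=\lceil1/\varepsilon\rceil$ and $d=t^c$. Then $m=O(t^{3+2c})$ and $(3+2c)(1/2-\varepsilon)<c$. So $2<m^{1/2-\varepsilon}\le d$ once $t$ exceeds a constant, which we may assume by enlarging the tables. Now apply Lemma 12(a) and (c). ∎

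**Remarks.** With no bound on actions, validity of these disjunctions is decidable in polynomial space, by the validity-reduction condition of [8].

The liability fragment behaves differently. At modal depth one, a countermodel to one of its standard disjunctions must satisfy a conjunction of literals and $\mathsf O_c$-formulas. Such a model with $d$ actions exists exactly when the literals are consistent and one can choose witnessing joint actions so that, for every profile, the goals it must secure are jointly satisfiable. This is a $\Sigma_3^p$ condition. So Theorem 3(b) has no analogue for that fragment unless $\mathrm{EXPTIME}=\Sigma^p_3$.

## 8 Concluding remarks

Game forms of linear size extend from the two fragments of Li and Ju to the whole language of $\mathsf O_c$ and $\mathsf O_\alpha$, and to all of CSR when the number of agents is fixed. Uniformly in the agents, replies to pairs already force doubly exponential size. This does not obstruct a completeness proof for CSR, but a proof by finite abstract game forms must use game forms that large.

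Two gaps remain. The coefficient of $k$ in the top exponent of $K(n,m,b)$ is located only between $1/4$ and $1$. We also do not know whether the exponent $1/2$ in Theorem 3(b) can be raised to $1$, or whether that gap problem is NEXPTIME-hard.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.

[2] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta and H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.

[3] P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47, 1963.

[4] V. Goranko and F. Ju. A logic for conditional local strategic reasoning. *Journal of Logic, Language and Information* 31, 2022.

[5] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

[6] K. Kokhas and A. Latyshev. Cliques and constructors in "Hats" game. I. *Journal of Mathematical Sciences* 255, 2021.

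[7] F. Laroussinie and N. Markey. Satisfiability of ATL with strategy contexts. arXiv:1307.4478, 2013.

[8] Y. Li and F. Ju. Completeness of two fragments of a logic for conditional strategic reasoning. arXiv:2405.11418, 2024.

[9] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[10] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences* 79, 2013.

[11] F. Mogavero, A. Murano, G. Perelli and M. Y. Vardi. A decidable fragment of Strategy Logic. arXiv:1202.1309, 2012.

[12] G. Peterson and J. Reif. Multiple-person alternation. *FOCS*, 1979.
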